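# UNDECIDABLE TERMINATION AND INTRACTABLE LIMITS IN THE RELAXATION METHOD FOR LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let a consistent system of linear inequalities in $n$ unknowns be given:

$$l_i(x)=\langle a_i,x\rangle+b_i\geqslant 0\qquad(i=1,\ldots,m).\tag{1.1}$$

The relaxation method of Agmon (**2**) and of Motzkin and Schoenberg (**13**) selects a violated inequality and moves the current point along the normal of its hyperplane, through $\lambda$ times the distance to that hyperplane. Agmon's principal rule selects the farthest such hyperplane. He proved for $\lambda=1$, and indicated for $0<\lambda<2$, that the iterates converge geometrically to a solution. His theorem leaves two questions open. Does the process come to an end? And which of the solutions does it produce?

Much of the later theory concerns the first question. If $\lambda<1$, the selected inequality remains violated, and the process ends only if it starts at a solution. If $\lambda=2$ and the set of solutions has interior points, it always ends (**13**). For the range $1\leqslant\lambda<2$, Goffin (**6**) gave sufficient conditions in terms of the angles of the set of solutions. Goffin (**7**) and Telgen (**14**) showed that exponentially many steps may be needed. One can also force termination by changing the step lengths; see (**3**) for a recent result of this kind. The second question has a simple answer for equations, where the limit is the solution nearest to the starting point.

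We shall prove that the first question has no algorithmic answer, and that the second has no efficient one. Throughout, $\lambda$ and the data are rational and the arithmetic is exact.

(a) *For each $\lambda$ with $1\leqslant\lambda<2$ there is one fixed system, whose solutions form a cone with interior points, for which it is undecidable whether the method of the farthest hyperplane terminates from a given starting point* (Theorem 4). In particular, the length of the terminating runs has no computable bound. By the facts just recalled, the range of $\lambda$ cannot be enlarged within $(0,2]$.

(b) *For each $\lambda$ with $0<\lambda<2$, locating the limit of that method to within $\lambda R/25$ is complete for exponential time, even when $m$ and $n$ are suitable fixed numbers* (Theorem 5). Here $R$ is the distance from the starting point to the set of solutions. Thus no polynomial algorithm can do it, and this conclusion rests on no unproved hypothesis. By contrast, the nearest solution lies within $R$ of the limit and can be found in polynomial time (**10**).

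(c) *For $1\leqslant\lambda<2$, termination is also undecidable for the other procedures of* (**2**): *the maximal residual method, relaxation with a positive semi-definite matrix, and systematic (cyclic) projection* (§6). For systematic projection we do not assert that the set of solutions has interior points.

The systems we construct are large and depend on $\lambda$. We make no claim about rounded arithmetic.

The closest earlier results are of two kinds. First, questions about the path of the simplex method are PSPACE-complete, for a specially designed rule (**1**) and for Dantzig's rule (**5**). Second, piecewise affine maps can simulate Turing machines (**12**; **9**), and their stability and mortality are undecidable (**4**). From the latter work we borrow the idea of keeping two stacks in real coordinates. We also use the classical "ping-pong" coding of words by products of $2\times2$ matrices, and Minsky's counter machines (**11**).

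In those simulations the affine pieces and their domains may be chosen freely. In the relaxation method a single linear form determines the test, the direction and the length of a step, and no affine piece expands distances. Our main device for overcoming this is Lemma 3.1. It shows that a block of mutually perpendicular hyperplanes can carry out one operation on a large control vector and another on a small data vector, leaving no trace of either in the other.

**2. Preliminary remarks and lemmas.** We write $d_i(x)=-l_i(x)/|a_i|$ for the signed distance from $x$ to the $i$th hyperplane. It is positive when the inequality is violated, and in that case the corresponding step is

$$x\longmapsto x+\lambda\,d_i(x)\,a_i/|a_i|.\tag{2.1}$$

In the *method of the farthest hyperplane* one takes an $i$ for which $d_i(x)$ is greatest, say the least such $i$. Our constructions do not depend on how ties are broken. The iterates $x^{(\nu)}$ are rational. The method *terminates* if one of them is a solution, after which the sequence is constant.

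We first record Agmon's estimate in the form we need.

LEMMA 2.1. *Let $0<\lambda<2$, and let* (1.1) *be consistent and written with at most $N$ bits. Then the method of the farthest hyperplane converges to a solution $x^{(\infty)}$, and*

$$|x^{(\nu)}-x^{(\infty)}|\leqslant 2R\,[1-\lambda(2-\lambda)\mu^2]^{\nu/2},\qquad \mu\geqslant 2^{-N^{O(1)}}.\tag{2.2}$$

*Proof.* Let $y$ be the solution nearest to a non-solution $x$. Then $y-x=\sum t_ia_i$ with $t_i\geqslant0$, where the $a_i$ that occur are linearly independent and satisfy $l_i(y)=0$. Hence $|y-x|^2=\sum t_i|a_i|d_i(x)$. Cramer's rule gives $\sum t_i|a_i|\leqslant|y-x|/\mu$ with $\mu$ as stated, so $\max_i d_i(x)\geqslant\mu|y-x|$.

The step (2.1) lowers the squared distance to every solution by at least $\lambda(2-\lambda)d_i(x)^2$. The distance from $x^{(\nu)}$ to its nearest solution is therefore at most half the bound in (2.2). All later iterates lie in the ball of that radius about that solution, and the lemma follows.

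We shall need mutually orthogonal vectors with rational coordinates and prescribed squared lengths. On giving each vector its own coordinates, this becomes a question about sums of squares.

LEMMA 2.2. *Every positive rational is a sum of squares of rationals. If $r(M)$ is a rational function with rational coefficients, positive for large $M$, then for every sufficiently large integer $M_0$ the function $r(M_0+t^2)$ is a sum of squares of rational functions of $t$ with rational coefficients and without real poles.*

*Proof.* The fraction $A/B$, with positive integers $A,B$, is the sum of $AB$ terms $(1/B)^2$. In the second case write $r=AB/B^2$ with integer polynomials $A,B$. The leading coefficient of $AB$ is positive. So for large $M_0$ the expression $(AB)(M_0+t^2)$ is a polynomial in $t^2$ with non-negative integer coefficients, and $B(M_0+t^2)$ never vanishes. Thus $r$ is a sum of terms $(t^j/B)^2$.

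From now on $\lambda\in(0,2)$ is a fixed rational, and $\kappa=\lambda/8$.

LEMMA 2.3. *There is a rational orthogonal matrix, of some order $L\geqslant5$, with the following properties. Let $\gamma_i$ be the first entry of its $i$th row, and let $s_i=(s_{i1},\ldots,s_{i4})$ consist of the next four. Put*

$$\Gamma_t=\sum_{j\leqslant t}\gamma_j^2,\qquad S_t=\sum_{j\leqslant t}\gamma_js_j .$$

*Then*

$$\gamma_1>\gamma_2>\cdots>\gamma_L>0,\qquad s_{11}>0,\tag{2.3}$$

*and, for all $i$ and for $0<t<L$,*

$$\gamma_i\,[1-\kappa\min(\Gamma_t,1-\Gamma_t)]+2|s_i||S_t|<\gamma_{t+1}.\tag{2.4}$$

*Proof.* Take an integer $k>3/\kappa$ and put $L=24k$. To begin with, let every $\gamma_i$ equal $\gamma=L^{-1/2}$. Let $s_i=0$ in the first and last thirds of the rows. In the middle third let $\sqrt{2k}\,s_i$ run $k$ times through $e_1,-e_1,\ldots,e_4,-e_4$, where the $e_j$ are the coordinate vectors. The five columns so defined are orthonormal, and we complete them to an orthogonal matrix.

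If $S_t=0$, then (2.4) is evident. Otherwise $\frac13<\Gamma_t<\frac23$ and $2|s_i||S_t|\leqslant\gamma/k<\kappa\gamma/3$, so (2.4) holds again.

These strict inequalities survive small changes of the matrix. Multiplying on the left by a suitable orthogonal matrix near the identity, we make the first column strictly decreasing. A small rotation of the first two columns in their plane makes $s_{11}\neq0$. Changing the sign of the second column, if necessary, makes $s_{11}>0$ and does not affect (2.4). Finally, we write the matrix as a product of reflections and replace their normals by nearby rational vectors.

By a *machine* we mean a finite program acting on two stacks of the signs $+$ and $-$. An instruction does one of four things: it puts a given sign on a stack; it removes a given sign, known to be on top; it branches on the top sign of a non-empty stack; or it stops. Such programs simulate Turing machines with the loss of a constant factor in time. One keeps the two halves of the tape in the two stacks, coding the tape symbols and an end marker by blocks of signs.

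**3. The method of the farthest hyperplane as a machine.** All our systems will be homogeneous. We work with three mutually orthogonal spaces: $U$ for the control, $W$ for the data, and an auxiliary space $Z$.

*Blocks.* Suppose we have a finite set of objects $e$, called *arcs*. Each is provided with a unit vector $c_e\in U$ and an orthonormal list $B_e$ of at most four vectors of $W$. Extend the list $(c_e,B_e)$ to an orthonormal list of $L$ vectors by adding vectors of $Z$, using orthogonal subspaces of $Z$ for different arcs. Let $a_{e,i}$ be the combination of these $L$ vectors whose coefficients form the $i$th row of the matrix of Lemma 2.3. We consider the system

$$\langle a_{e,i},x\rangle\geqslant0\qquad(\text{all arcs }e;\ i=1,\ldots,L).\tag{3.1}$$

For fixed $e$ the $a_{e,i}$ are orthonormal, and the component of $a_{e,i}$ in $U$ is $\gamma_ic_e$. Its component $a'_{e,i}$ in $W$ satisfies

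$$|a'_{e,i}|\leqslant|s_i|,\qquad\Big|\sum_{j\leqslant t}\gamma_ja'_{e,j}\Big|\leqslant|S_t|.\tag{3.2}$$

Put $v_e(u)=-\langle c_e,u\rangle$, and let $\Pi_e$ be the orthogonal projection on the span of $B_e$.

LEMMA 3.1. *There is an $\epsilon$ with $0<\epsilon\leqslant\gamma_L/4$, depending only on $\lambda$ and the matrix of Lemma 2.3, for which the following holds. Let $u\in U$, $w\in W$, and let $e$ be an arc with $v=v_e(u)>0$ and $|w|\leqslant\epsilon v$. Put $u'=u+\lambda vc_e$. Suppose that every arc $f\neq e$ satisfies one of the conditions:*

(A) $v_f(u)\leqslant(1-\kappa)v$ *and* $v_f(u')\leqslant(1+\epsilon)v$;

(B) $v_f(u)=v$, $v_f(u')\leqslant(1-\kappa)v$, *and* $B_e=(\psi)$, $B_f=(-\psi)$, *where* $\langle\psi,w\rangle<0$.

*Then the method of the farthest hyperplane, started at $u+w$, uses $a_{e,1},\ldots,a_{e,L}$ in this order, without ties and at distances at least $3\gamma_Lv/4$. After these $L$ steps it is at*

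$$u'+(w-\lambda\Pi_ew).\tag{3.3}$$

*Proof.* Suppose that the first $t$ steps are as asserted, where $0\leqslant t<L$. Since their normals are orthonormal, the point reached is $u_t+w_t$, where

$$u_t=u+\lambda v\sum_{j\leqslant t}\gamma_ja_{e,j},\qquad w_t=w-\lambda\sum_{j\leqslant t}\langle a_{e,j},w\rangle a_{e,j}.$$

Here $|w_t|\leqslant|w|$, so the presence of $w_t$ changes each signed distance by at most $\epsilon v$. We compare the distances at $u_t$.

The hyperplane $(e,i)$ is at distance $\gamma_iv$ if $i>t$, and $(1-\lambda)\gamma_iv$ if $i\leqslant t$. By (2.3), (2.4) and $\kappa<\lambda$, the one with $i=t+1$ is strictly the farthest of these.

For $f\neq e$ the distance to the hyperplane $(f,i)$ is

$$\gamma_i\,[(1-\Gamma_t)v_f(u)+\Gamma_tv_f(u')]-\lambda v\Big\langle a'_{f,i},\sum_{j\leqslant t}\gamma_ja'_{e,j}\Big\rangle .$$

If $t>0$, then under either (A) or (B), by (3.2), this is at most $\epsilon v$ plus $v$ times the left side of (2.4). If $t=0$, it is at most $(1-\kappa)\gamma_1v$ under (A), and equals $\gamma_iv$ under (B).

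Choose $3\epsilon$ smaller than each of the finitely many positive gaps, divided by $v$, in these comparisons. Then at $u_t+w_t$ the hyperplane $(e,t+1)$ is strictly farther than all others, except possibly when $t=0$ and the competitor is $(f,1)$ with $f$ as in (B). In that case the two distances are

$$\gamma_1v-s_{11}\langle\psi,w\rangle\quad\text{and}\quad\gamma_1v+s_{11}\langle\psi,w\rangle,$$

and the first is the greater. The distance of the selected hyperplane is at least $(\gamma_L-\epsilon)v$.

The $L$ steps together subtract from $u+w$ exactly $\lambda$ times its projection on the span of the $a_{e,i}$. That projection is $-vc_e+\Pi_ew$, which gives (3.3).

*The control.* We call a rational $q<1$ *admissible* if $q>\sqrt{\lambda-1}$ in case $\lambda\geqslant1$, and if $q>1-\lambda/2$ in case $\lambda<1$. Put

$$P=\frac{\lambda-1+q}{\lambda q(1+q)},\qquad Q=\frac{q^2+1-\lambda}{\lambda q(1-q^2)}.\tag{3.4}$$

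For admissible $q$ we have $Q>0$, $\lambda P\geqslant\kappa$ and $|1-\lambda|<q$. Direct calculation gives

$$P+(1-q)Q=1/\lambda,\qquad(1+q^2)P+(1-q)^2Q=1.\tag{3.5}$$

Now let the arcs be those of a directed graph in which no arc joins a vertex to itself. In $U$ take mutually orthogonal rational vectors $h$ and $g_j$, one $g_j$ for each vertex, with $|h|^2=Q$ and $|g_j|^2=P$. For a vertex $j$, and for an arc $e$ from $j$ to $k$, put

$$p_j=g_j+h,\qquad c_e=qp_k-p_j .$$

By (3.5), $c_e$ is a unit vector, and

$$v_e(p_j)=1/\lambda,\qquad v_e(p_i)\leqslant(1-q)Q=(1-\lambda P)/\lambda\quad(i\neq j).\tag{3.6}$$

Thus for $u=\rho p_j$, with $\rho>0$, we have $v=\rho/\lambda$ and $u'=q\rho p_k$. Every arc not leaving $j$ satisfies (A). Any other arc leaving $j$ satisfies the first two requirements of (B). So, while $w$ is small, the control vector travels along the graph and shrinks by the factor $q$ on each arc. At a fork whose two arcs carry the lists $(\psi)$ and $(-\psi)$, the sign of $\langle\psi,w\rangle$ decides the way.

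*The data.* Let $W$ be the orthogonal sum of two coordinate planes $W_1,W_2$ and a four-dimensional coordinate space $W_0$. Fix an admissible $q_0$. A *damping* along an orthonormal list $(\psi_i)$ in $W_1\oplus W_2$ is a path of two arcs, with lists chosen as follows.

If $\lambda\neq1$, both arcs carry $(\psi_i)$, and we put $\sigma=(1-\lambda)^2$.

If $\lambda=1$, take positive rationals with $\alpha^2+\beta^2=1$ and $\beta<q_0$, and put $\sigma=\beta^2$. The first arc carries $(\alpha\psi_i+\beta o_i)$ and the second carries $(o_i)$, where the $o_i$ are coordinate vectors of $W_0$.

In either case, by (3.3), the effect on a vector $w\in W_1\oplus W_2$ is to multiply its components along the $\psi_i$ by $\sigma$ and to leave the rest unchanged. Moreover $0<\sigma<q_0^2$.

Each of $W_1,W_2$ will hold a stack. In such a plane let $\varphi_\pm=(\frac45,\pm\frac35)$, and let $C$ be the cone spanned by $\varphi_+$ and $\varphi_-$, with the origin removed. Fix $k$ with $\sigma^k\leqslant\frac15$. Performing $k$ dampings along the perpendicular to $\varphi_\pm$ gives the map

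$$M_\pm w=\sigma^kw+(1-\sigma^k)\langle\varphi_\pm,w\rangle\varphi_\pm .$$

For $w\in C$ we have $\langle\varphi_\pm,w\rangle\geqslant\frac7{25}|w|$, while the second coordinate of $w$ is at most $\frac35|w|$ in absolute value. Since $\frac45\cdot\frac7{25}>\frac15$, the vector $M_\pm w$ lies in $C$ and its second coordinate has the sign $\pm$.

We represent a stack whose signs, from the top down, are $\delta_1,\ldots,\delta_r$ by any positive multiple of $M_{\delta_1}\cdots M_{\delta_r}(1,0)$.

Given a machine, we take one vertex for each instruction, and a terminal vertex $\omega$ which no arc leaves. We join each instruction to its successors by paths through new vertices, as follows.

(i) To put $\pm$ on a stack, use the $k$ dampings which give $M_\pm$.

(ii) To remove $\pm$, use $k$ dampings along $\varphi_\pm$. They give $\sigma^kM_\pm^{-1}$.

(iii) To branch, use two paths. Each consists of a damping along the second axis of the plane followed by one along the first, and so multiplies the stack vector by $\sigma$. The first arc carries a vector $\psi$ for which $\langle\psi,w\rangle$ has the sign of the top of the stack. We keep $\psi$ on the path for $-$ and replace it by $-\psi$ on the path for $+$. This does not alter $\Pi_e$.

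(iv) To stop, use a path to $\omega$ whose first arc carries a basis of $W_1\oplus W_2$. If $\lambda=1$, this arc annihilates $w$.

Finally, each of these paths is lengthened at its end by $l$ dampings along a basis of $W_1\oplus W_2$. It then has at most $K=2k+4+2l$ arcs. Since $\sigma<q_0^2$, we can choose $l$ so that $\sigma^l\leqslant q_0^K$. All the normals $a_{e,i}$ are rational unit vectors.

LEMMA 3.2. *Let $q_0\leqslant q<1$ be rational, and let $0<\eta\leqslant\epsilon/\lambda$. Let $x^{(0)}=p_{j_0}+w^{(0)}$, where $j_0$ is the first instruction, $w^{(0)}\in W_1\oplus W_2$ represents the initial stacks, and $|w^{(0)}|\leqslant\eta q_0^K$. Then the method of the farthest hyperplane gives*

$$x^{(\nu L)}=q^\nu p_{j_\nu}+w^{(\nu)},\qquad|w^{(\nu)}|\leqslant\eta q^\nu,\tag{3.7}$$

*up to the time, if any, when $j_\nu=\omega$. The path $j_0,j_1,\ldots$ follows the computation of the machine, with at most $K$ arcs for each instruction. It reaches $\omega$ if and only if the machine stops.*

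*Proof.* Suppose that an instruction begins after $\nu$ arcs, with the stacks correctly represented and $|w|\leqslant\eta q_0^Kq^\nu$. No arc increases $|w|$. Hence the bound in (3.7), and with it the hypothesis $|w|\leqslant\epsilon v$, holds throughout the instruction. By Lemma 3.1 and (3.6) the correct path is followed, and it has the effect described in (i)–(iv). The last $l$ dampings multiply $w$ by $\sigma^l\leqslant q^K$, which restores the supposition for the next instruction.

**4. The problem of termination.** When the machine stops, the inequalities (3.1) are not yet satisfied. We shall add one more inequality, which is never selected during the computation and which afterwards leads to a solution in a single step.

THEOREM 4. *For every rational $\lambda$ with $1\leqslant\lambda<2$ there is a homogeneous system with rational coefficients, whose set of solutions has interior points, with the following property. The set of integer starting points from which the method of the farthest hyperplane terminates is undecidable. It is in fact a complete recursively enumerable set.*

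*Proof.* By (3.4), $Q\to0$ as $q$ decreases to $\sqrt{\lambda-1}$. (For $\lambda=1$ we have $Q=q/(1-q^2)$.) Choose an admissible $q=q_0$ for which $|h|<\gamma_L/(4\lambda)$. Form the system (3.1) for a universal machine, and adjoin

$$-\langle h,x\rangle\geqslant0.\tag{4.1}$$

The point $-h$ satisfies every inequality strictly, since $\langle a_{e,i},-h\rangle=\gamma_i(1-q)Q$.

Consider a block of $L$ steps beginning at $\rho p_j+w$, so that $v=\rho/\lambda$. In the notation of Lemma 3.1 we have $\langle h,u_t\rangle\leqslant\rho Q$. The signed distance to the hyperplane (4.1) is therefore at most

$$\rho|h|+\epsilon v\leqslant\gamma_Lv/2.\tag{4.2}$$

So (4.1) is not selected, and Lemma 3.2 remains valid. If the machine does not stop, the method does not terminate.

If the machine stops, we arrive at $x=\rho p_\omega+w$ with $|w|\leqslant\eta\rho$. The hyperplane (4.1) is now at distance $\rho|h|$. By (3.6), every other is at distance at most $\rho[(1-q)Q+\eta]$. From (3.5) we have $(1-q)|h|<1$, that is, $(1-q)Q<|h|$. Hence, if $\eta$ was chosen small enough, (4.1) is selected, and the next iterate is

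$$x'=\rho g_\omega-(\lambda-1)\rho h+w.$$

This satisfies (4.1). Since no arc leaves $\omega$, we have $\langle c_e,g_\omega\rangle\geqslant0$ for all $e$, and thus

$$\langle a_{e,i},x'\rangle\geqslant\gamma_L(\lambda-1)(1-q)Q\rho-|w|.$$

If $\lambda>1$, this is positive for small $\eta$. If $\lambda=1$, then $w=0$ by (iv). In both cases $x'$ is a solution.

The choice of $\eta$ does not depend on the input of the machine. From that input we can compute $x^{(0)}$, and by homogeneity we may clear its denominators. This reduces the halting problem to the problem of termination. The terminating starting points are plainly recursively enumerable, and the theorem is proved.

For this one system, then, no computable function of the starting point bounds the number of steps of the terminating runs. Such a bound would decide termination.

**5. The computation of the limit.** Lemma 2.1 allows us to approximate $x^{(\infty)}$ in exponential time by running the method. We now show that an exponential cost cannot be avoided by any algorithm.

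THEOREM 5. *Let $\lambda$ be rational, $0<\lambda<2$. Consider the following task: given a consistent rational system* (1.1) *and a rational $x^{(0)}$, with $N$ bits in all, find a rational point within $\lambda R/25$ of the limit of the method of the farthest hyperplane.*

*This can be done in time $2^{N^{O(1)}}$. It is EXPTIME-hard, even for homogeneous systems whose sets of solutions have interior points, and in which $m$ and $n$ are fixed numbers depending only on $\lambda$. In particular, for some $c>0$ no algorithm performs the task in time $O(2^{N^c})$.*

*Proof.* By Lemma 2.1, $2^{N^{O(1)}}$ steps suffice. Each step adds only polynomially many bits to a common denominator of the coordinates. This gives the upper bound.

For the lower bound fix an EXPTIME-complete language. Take a machine which stops on its members within $2^{\ell^{O(1)}}$ instructions, $\ell$ being the length of the input, and which runs forever on the other inputs. Build the graph of §3 for some fixed $q_0$. On a member, the vertex $\omega$ is reached within $T$ arcs, where $T=2^{\ell^{O(1)}}\geqslant10$ can be computed from $\ell$ in time polynomial in $\ell$. We put $\eta=\epsilon/(3\lambda)$ and take $q$ close to $1$, with $(1-q)T\leqslant\frac1{10}$. The inequality (4.1) is not used.

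We attach to $\omega$ a cycle of two arcs, along which the iterates will drift in a new direction. Let $P',Q'$ be the numbers (3.4) belonging to $q'=q^2$, and put

$$\tau=\sqrt{P/P'},\qquad\zeta=\tau^2Q'/Q.$$

As $q\to1$ we have

$$P,P'\to\tfrac12,\qquad\tau\to1,\qquad\zeta\to\tfrac12,\qquad Q\to\infty.\tag{5.1}$$

Enlarge $U$ by two vectors $y$ and $g_{\omega'}$, orthogonal to each other and to everything so far, with $|y|^2=\zeta(1-\zeta)Q$ and $|g_{\omega'}|^2=P$. Put

$$h'=\zeta h-y,\qquad z=h-h',\qquad p'_j=g_j+h'\quad(j=\omega,\omega').$$

Then $|h'|^2=\langle h',h\rangle=\tau^2Q'$, and so $z$ is orthogonal to $h'$. The vectors $g_j/\tau$ and $h'/\tau$ have squared lengths $P'$ and $Q'$. Hence (3.5) and (3.6) apply to the $p'_j/\tau$, with $q'$ in place of $q$.

We adjoin two *new arcs*, from $\omega$ to $\omega'$ and back, with empty lists $B_e$. The one from $j$ to $k$ has the unit vector

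$$c_e=(q'p'_k-p'_j)/\tau .$$

Our system is (3.1) for the old and the new arcs together. The point $-h$ again satisfies it strictly. By (5.1) and $\kappa=\lambda/8$, for all $q$ sufficiently close to $1$ we have

$$\begin{gathered}\tfrac23\leqslant\tau\leqslant1+\epsilon,\qquad\tau(1-\lambda P')\leqslant1-\kappa,\\ 1-\lambda P\leqslant(1-\kappa)(1-\lambda/4)\tau,\qquad|y|\geqslant0.45\,|x^{(0)}|.\end{gathered}\tag{5.2}$$

If $f$ is a new arc, then $v_f(p_j)=\tau(1-\lambda P')/\lambda$ for every old vertex $j\neq\omega$, and $v_f(p_\omega)\leqslant\tau/\lambda$. So the new arcs satisfy (A) as long as the machine is running, and Lemma 3.2 remains valid. In particular,

$$x^{(\infty)}=0\quad\text{if the machine does not stop.}\tag{5.3}$$

Suppose that it stops. The control vector then reaches $\rho p_\omega=\rho(p'_\omega+z)$, with $\rho\geqslant q^T\geqslant0.9$ and $|w|\leqslant\eta\rho$. Consider more generally

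$$u=\rho(rp'_j+z),\qquad j\in\{\omega,\omega'\},\quad1-\lambda/4\leqslant r\leqslant1,$$

and let $e$ be the new arc from $j$ to the other vertex $k$. Then

$$v=\rho r\tau/\lambda,\qquad u'=\rho(q'rp'_k+z),$$

and $|w|\leqslant\epsilon v$ because $r\tau\geqslant\frac13$. The other new arc satisfies (A) by (3.6). An old arc $f$ leaves neither $\omega$ nor $\omega'$. Hence, by (5.2),

$$v_f(u)\leqslant\rho(1-q)\langle h,rh'+z\rangle\leqslant\rho(1-\lambda P)/\lambda\leqslant(1-\kappa)v,$$

and the same bound holds for $v_f(u')$. Thus Lemma 3.1 applies, and it leaves $w$ unchanged.

The method therefore goes round the new cycle at least until $r<1-\lambda/4$. At that moment the component of the iterate in the direction of $y$ is

$$\rho(1-r)|y|\geqslant0.9\cdot\frac\lambda4\cdot0.45\,|x^{(0)}|\geqslant\frac{\lambda}{10}|x^{(0)}|.$$

Every normal of the system has a non-negative component along $y$. So the component just estimated never decreases, whichever steps follow, and

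$$|x^{(\infty)}|\geqslant\lambda|x^{(0)}|/10\quad\text{if the machine stops.}\tag{5.4}$$

The origin is a solution, so $R\leqslant|x^{(0)}|$. Given a point within $\lambda R/25$ of the limit, we can therefore distinguish (5.3) from (5.4) by comparing its length with $\lambda|x^{(0)}|/20$.

It remains to write down the system. With $q=1-1/M$, the quantities $P$, $Q$, $|y|^2$ and $\tau^2$ are fixed rational functions of $M$, positive for large $M$. Take $M=M_0+T^2$ with a large constant $M_0$. Lemma 2.2 then supplies, in polynomial time and in a fixed number of coordinates, rational vectors with these squared lengths. For the new arcs we choose the auxiliary unit vectors in $Z$ so that $\tau$ times each of them is rational; then $\tau a_{e,i}$ is rational and serves as the normal. The graph is fixed, so $m$ is fixed too. Each stack vector in $w^{(0)}$ is obtained from a product of $O(\ell)$ fixed matrices and a fixed scale factor. The reduction is thus polynomial.

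The last assertion of the theorem follows from the time hierarchy theorem (**8**).

If in this construction we fix $q$ and use a universal machine, the limit differs from the origin exactly when the machine stops. So for every rational $\lambda\in(0,2)$, including the case of under-projection, there is a fixed system for which it is undecidable whether the method of the farthest hyperplane converges to the origin from a given point.

**6. Other procedures.** We turn to the remaining procedures of (**2**, §§4–5), assuming $1\leqslant\lambda<2$.

(i) *The maximal residual method.* Here one selects the greatest $-l_i(x)$. In the system of Theorem 4 all normals are unit vectors except that of (4.1). Multiply the latter by a rational so that its length lies between $1$ and $\frac54$. By (4.2) it is still not selected during the computation, and it is still selected at $\omega$. Theorem 4 therefore holds for this method also.

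(ii) *Relaxation with a positive semi-definite matrix.* Here one solves $Gy+b\geqslant0$ by changing one coordinate of $y$ at a time, namely the one with the most negative residual. Let the rows of $A$ be the normals in (i), and take $G=AA^*$, $b=Ax^{(0)}$ and $y^{(0)}=0$. As in (**2**, §5), the substitution $x=x^{(0)}+A^*y$ turns this procedure into that of (i), with the same residuals. Hence there is a fixed $G$ for which the set of rational $b$ leading to termination is undecidable.

(iii) *Systematic projection.* Here the inequalities are examined in a fixed cyclic order, and (2.1) is applied whenever the one examined is violated. A complete cycle is a continuous, non-expansive map, so that an arbitrarily small data vector cannot switch a large control vector from one path to another. We use a different construction.

THEOREM 6. *For every rational $\lambda$ with $1\leqslant\lambda<2$ there is an ordered homogeneous system with rational coefficients such that the integer starting points from which systematic projection terminates form a complete recursively enumerable set.*

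*Proof.* Let $u,u'$ be orthogonal rational unit vectors. We define a *transfer* from $u$ to $u'$ to be two consecutive inequalities, as follows.

If $\lambda=1$, their normals are $u'-u$ and $-u$, and we put $\chi=\frac12$.

If $\lambda>1$, we put $\chi=\lambda-1$ and take a new rational vector $z$, orthogonal to all others, with $|z|^2=\chi$. The normals are $z-u$ and $\chi u'-z$, of squared lengths $\lambda$ and $\chi\lambda$. The component of $x$ along $z$ will be zero before and after the transfer.

From (2.1) we obtain two properties.

($\alpha$) If $\langle u,x\rangle=\xi>0$ and $\langle u',x\rangle=0$, the transfer replaces the component $\xi u$ by $\chi\xi u'$ and changes nothing else. (After the first step this component has become $\frac12\xi(u+u')$ or $\xi z$, respectively.)

($\beta$) If $\langle u,x\rangle\leqslant0\leqslant\langle u',x\rangle$, both inequalities hold at $x$.

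Let $D(u)$ denote a transfer from $u$ to a new unit vector, followed by a transfer back. If $\langle u,x\rangle\geqslant0$, it multiplies the component along $u$ by $\sigma=\chi^2$.

Let $X,X'$ be two orthogonal copies of three-dimensional space. A *move* from $X$ to $X'$ along an orthonormal basis consists of three transfers, from each basis vector in $X$ to its copy in $X'$. If $x\in X$ has three positive components in this basis, the move carries it to the copy of $\chi x$ in $X'$.

Take a machine with two counters whose halting problem is complete (**11**). An instruction either stops, or increases a counter and passes to another instruction, or tests a counter. A test passes to one instruction if the counter is zero; otherwise it decreases the counter and passes to a second. We may assume that no instruction is its own successor.

To each instruction $j$ assign three spaces $X_j,X_j^+,X_j^-$, all mutually orthogonal, each with coordinate vectors $e_0,e_1,e_2$. The state with instruction $j$ and counters $n_1,n_2$ is represented by the points

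$$\rho\,(1,\sigma^{n_1},\sigma^{n_2})\in X_j,\qquad\rho>0.\tag{6.1}$$

Each instruction other than a stop receives a group of consecutive inequalities. We describe the groups for the first counter; the second is treated symmetrically.

To increase the counter, apply $D(e_1)$ in $X_j$, and then move along the coordinate basis to the space of the next instruction.

For a test, choose positive rationals with $a^2+b^2=1$ and $\sigma<a/b<1$. Put

$$f=(-a,b,0),\qquad f'=(b,a,0),\qquad f''=e_2 .$$

At the point (6.1) the component along $f$ is positive if $n_1=0$ and negative otherwise. Its absolute value is at least $\rho\min(b-a,\,a-\sigma b)$. The components along $f'$ and $f''$ are positive and at most $2\rho$. Let $u_1,u_2,u_3$ be the orthonormal basis whose coordinates with respect to $f,f',f''$ are

$$\tfrac13(1,2,2),\qquad\tfrac13(2,1,-2),\qquad\tfrac13(2,-2,1).$$

The group consists of the following stages, in order.

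1. Apply $D(f')$ and $D(f'')$ in $X_j$, each $k$ times. For a large $k$, independent of the counters, all three $\langle u_i,x\rangle$ then have the sign of $\langle f,x\rangle$.
2. Move from $X_j$ to $X_j^+$ along $(u_i)$, and then from $X_j$ to $X_j^-$ along $(-u_i)$. By ($\alpha$) and ($\beta$), exactly one of these moves acts. It carries the whole point to $X_j^+$ if $n_1=0$, and to $X_j^-$ otherwise.
3. Apply $D(f)$ in $X_j^+$ and $D(-f)$ in $X_j^-$, each $k$ times. The coordinates are now again proportional to those in (6.1).
4. Apply $D(e_0)$ and $D(e_2)$ in $X_j^-$. If the point is there, this lowers $n_1$ by one.
5. Move along the coordinate basis from $X_j^+$ and from $X_j^-$ to the spaces of the respective successors.

Suppose that the point represents a state when the group of $j$ is reached. If the state has instruction $j$, the group turns the point into a representative of the next state. If it has another instruction, then in every transfer of the group $\langle u,x\rangle=0$ and $\langle u',x\rangle\geqslant0$, so that by ($\beta$) all the inequalities of the group hold.

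Consequently a point representing a stop is a solution of the whole system. As long as no stop has been reached, every cycle executes at least one instruction and changes the point. Systematic projection from (6.1) therefore terminates if and only if the machine stops. Clearing denominators in the starting point completes the proof.
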